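\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\cF{\mathcal{F}}
\def\cQ{\mathcal{Q}}
\def\cE{\mathcal{E}}
\def\Risk{\mathrm{Risk}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp Complexity Bounds for Quadratics\\
Regularized by a Power of the $\ell_q$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic first-order methods for minimizing
$f(x)+\frac{\sigma}{p}\|x\|_q^p$ in large dimension, where $f$ is convex and its
gradient is Lipschitz continuous in the Euclidean norm. For $p>2$, Doikov (2022)
proved a lower bound of order $T^{-(1+2/q)p/(p-2)}$ on the residual after $T$
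steps, and asked whether it can be attained. We find the exact order of the
minimax risk for quadratic $f$. With no bound on the solution, the risk is
infinite for $q=1$ and for $q\ge p$. It exceeds the known bound by a factor of
order $(q-1)^{-2/(p-2)}$ for $1<q\le2$, and by a power of the ratio of the
dimension to $T$ for $2<q<p$. When the size of the solution is given, the optimal
rate for the cubed $\ell_1$-norm is $T^{-3}$, in place of $T^{-9}$. For solutions
of a given size, $1<q<2$ and $p\ge q$, the optimal dimension-free rate is
superlinear: it equals $T^{-(4/q-2)T}e^{O(T)}$, and a parameter-free quasi-Newton
method attains it. For non-quadratic $f$ with a large condition number, the rate
in this setting is at best linear. Thus, quadratics are not the worst case.
\end{abstract}

\section{Introduction}

Lower complexity bounds, introduced to convex optimization by \cite{NY83}, tell
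us when a method cannot be improved. For smooth problems in the Euclidean norm,
they are usually proved with quadratic functions \citep{Nem92,Nes18}. For other
norms, the main tool is the smoothed maximum of \cite{GN15}. In composite
problems \citep{BT09,Nes13}, a part of the objective is known to the method, and
its geometry may differ from that of the smooth part.

We consider the problem
\begin{equation}\label{Main}
\min_{x\in\R^n}\Bigl\{F(x)=f(x)+\psi(x)\Bigr\},\qquad
\psi(x)=\frac{\sigma}{p}\|x\|_q^p,
\end{equation}
with $\sigma>0$, $p>1$ and $1\le q<\infty$. The Euclidean norm is denoted by
$\|\cdot\|$. Let $\cF$ be the class of convex functions with
$\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|$, and let $\cQ\subset\cF$ consist of the
quadratics
$$
f(x)=f(0)+\tfrac12\la Ax,x\ra-\la b,x\ra,\qquad 0\preceq A\preceq HI .
$$
For $f\in\cQ$, problem~\eqref{Main} with $p=3$ is a step of the cubic Newton
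method \citep{NP06} in the $\ell_q$-norm \citep{GT21}. With $p=q$, it is bridge
regression.

A \emph{$T$-step method} generates points $x_1,\dots,x_T$, where $x_{k+1}$ is a
deterministic function of the answers $\{f(x_i),\nabla f(x_i)\}_{i\le k}$. It
knows $\psi$ and the parameters of the class, and only oracle calls are counted.
The \emph{risk} of a class $\mathcal C$ is
$$
\Risk_T(\mathcal C)=\inf_{\text{methods}}\ \sup_{f\in\mathcal C}\
\bigl[F(x_T)-F^*\bigr].
$$
\citet[Section~4]{Doi22} proved that, for $p>2$ and $n\ge T$,
\begin{equation}\label{Old}
\Risk_T(\cF)\ \ge\ c(p)\Bigl(\frac{H}{\sigma^{2/p}\,T^{1+2/q}}\Bigr)^{\frac{p}{p-2}}.
\end{equation}
For the cubed $\ell_1$-norm this is $T^{-9}$. That paper left two questions. Is
\eqref{Old} tight for $q\ne2$? Can the hard function be taken quadratic?

\cite{BD24} answered the second question positively for $q=2$. For $q<2$, recent
progress concerns minimization over an $\ell_q$-ball. There, \cite{Ouy26}
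obtained the rate $T^{-3}$ for quadratics and $q=1$. \cite{Log26} extended it to
$T^{-1-2/q}$ for $q<2$, with a matching quadratic lower bound. For general smooth
functions, these rates hold up to logarithms (\citealp{MBGM26}; for $q=1$ also
\citealp{Log26}). For quadratics that are themselves strongly convex in $\ell_q$,
with condition number $\kappa$, \cite{Log26} place the complexity between
$\Omega(\kappa^{q/(q+2)})$ and $O(\kappa^{q/(q+2)}\ln\frac1\varepsilon)$.
Composite problems with smoothness and convexity measured in the same norm were
studied by \cite{DG21}.

Our first result shows how far \eqref{Old} can be improved. In the tables, the
dimension is large enough, $T$ exceeds a constant, and constant factors are
hidden.

\begin{center}\small
\renewcommand{\arraystretch}{2}
\begin{tabular}{|l|c|c|}
\multicolumn{3}{c}{No assumption on the solution, $p>2$
(Theorems~\ref{ThFree} and~\ref{ThFreeUp})}\\ \hline
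\textbf{Specification} & $\Risk_T(\cQ)$ & \textbf{Ratio to \eqref{Old}}\\ \hline
$q=1$ & $+\infty$ & $+\infty$\\ \hline
$1<q\le2$ & $\Bigl(\frac{H}{((q-1)\sigma)^{2/p}T^{1+2/q}}\Bigr)^{\frac p{p-2}}$
& $(q-1)^{-\frac2{p-2}}$\\ \hline
$2<q<p$ & $\Bigl(\frac{Hn^{1-2/q}}{\sigma^{2/p}T^{2}}\Bigr)^{\frac p{p-2}}$
& $(n/T)^{\frac{p(q-2)}{q(p-2)}}$\\ \hline
$q\ge p$ & $+\infty$ & $+\infty$\\ \hline
\end{tabular}
\end{center}

The same table is valid for the whole class $\cF$, except that for $1<q<2$ the
upper bound loses logarithms and a factor depending on $q$
(Remark~\ref{RemGeneral}). The risk is infinite at $q=p$, although $\psi$ is then
uniformly convex of degree $p$.

The hard instances behind \eqref{Old} have solutions that shrink to zero as $T$
grows. To describe the convergence at a fixed scale, let $\cF_R$ and $\cQ_R$ be
the subclasses for which $F$ has a minimizer with $R/2\le\|x^*\|_q\le2R$. For
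$q\le\min\{2,p\}$, put
\begin{equation}\label{Params}
\mu=(q-1)\sigma R^{p-2},\qquad \kappa=\frac H\mu\in(0,+\infty],\qquad
\theta=\sqrt{\frac{\mu\,T^{2/q-1}}{H}} .
\end{equation}
Our second result (Theorems~\ref{ThLow} and~\ref{ThUp}) is
\begin{equation}\label{Law}
\boxed{\ \Risk_T(\cQ_R)\ \asymp\ \frac{HR^2}{T^{1+2/q}}\,(1+\theta)^{-\Theta(T)}\ }
\end{equation}
for $27\le T\le n/4$, with constants depending only on $p$. For $q=1$ we have
$\theta=0$, so the rate is $T^{-3}$ whatever $\sigma$ and $p$ are. For $q=2$ we
recover the classical linear rate. For $1<q<2$, the quantity $\theta$ grows with
$T$. Hence the convergence is \emph{superlinear, uniformly in the dimension}, and
eventually faster than at both endpoints. The next table gives the number of
calls needed for accuracy $\varepsilon$, in the worst case over $n$, with
$L=\ln(\mu R^2/\varepsilon)$.

\begin{center}\small
\renewcommand{\arraystretch}{1.9}
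\begin{tabular}{|l|c|c|}
\multicolumn{3}{c}{Solution of size $R$, \ $1<q<2$, \ $p\ge q$}\\ \hline
\textbf{Specification} & \textbf{Complexity} & \textbf{Reference}\\ \hline
Quadratic, $C\le L\le\kappa^{q/(2-q)}$ &
$\Theta\bigl(\kappa^{\frac q{q+2}}L^{\frac{2q}{q+2}}\bigr)$ &
Theorems~\ref{ThLow}, \ref{ThUp}\\ \hline
Quadratic, $\varepsilon\to0$ &
$\bigl(\frac{q}{4-2q}+o(1)\bigr)\frac{L}{\ln L}$ & Theorem~\ref{ThExact}\\ \hline
General smooth, $\kappa,L\ge C$ &
$\Omega\bigl(\kappa^{\frac q{q+2}}L\bigr)$ & Theorem~\ref{ThGeneral}\\ \hline
\end{tabular}
\end{center}

The leading constant in the second row is exact, and it does not depend on $H$,
$\sigma$, $R$ or $p$. By the last row, the lower bounds for $\cF_R$ cannot be
obtained with quadratic functions.

Section~\ref{SecReg} collects the properties of $\psi$ that we need.
Section~\ref{SecLow} proves the lower bounds in \eqref{Law} and in the first
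table, and Section~\ref{SecUp} proves the upper bounds. Section~\ref{SecExact}
finds the exact rate at high accuracy. Section~\ref{SecGeneral} treats
non-quadratic functions, and Section~\ref{SecDisc} lists what remains open.

\section{Local Curvature of the Regularizer}\label{SecReg}

The four lemmas of this section are proved in Appendix~\ref{AppReg}. Unless
stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and
may change from line to line. We write $q_*$ for the exponent conjugate to $q$,
and
$$
D_\psi(y,x)=\psi(y)-\psi(x)-\la\nabla\psi(x),y-x\ra,\qquad
\bar\sigma=\min\{q-1,1\}\,\sigma .
$$
We start with a form of the well-known uniform convexity.

\begin{lemma}\label{LemUC}
Let $q>1$, $s=\max\{2,q\}\le p$ and $c_0=2^{2-p}/p$. For all $x$ and $y=x+h$,
\begin{align}
\la\nabla\psi(y)-\nabla\psi(x),h\ra&\ge
c_0\bar\sigma\max\{\|x\|_q,\|h\|_q\}^{p-s}\|h\|_q^s,\label{UC1}\\
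D_\psi(y,x)&\ge\tfrac{c_0\bar\sigma}{p}\|h\|_q^p.\label{UC2}
\end{align}
\end{lemma}

In the rest of the section, $1\le q\le\min\{2,p\}$. For $1<q<2$, the curvature of
$\psi$ is large along the small coordinates, and a vector of a given norm has
only a few coordinates that are not small. This is the source of the superlinear
convergence.

\begin{lemma}\label{LemWeight}
Let $q>1$, $y=x+h$, and let $\zeta$ be a positive vector with
$\zeta^{(i)}\ge\max\{|x^{(i)}|,|y^{(i)}|\}$. Then
$$
D_\psi(y,x)\ \ge\ \tfrac{\bar\sigma}2\|x\|_q^{p-q}\sum_i(\zeta^{(i)})^{q-2}(h^{(i)})^2
\ \ge\ \tfrac{\bar\sigma}2\|x\|_q^{p-q}\|\zeta\|_q^{q-2}\|h\|_q^2 .
$$
\end{lemma}

The factor $\|x\|_q^{p-q}$ may vanish at the origin. This can be repaired by
changing $\psi$ there. Let
$\chi_\tau(t)=\frac12t^2-\frac12(|t|-\tau)_+^2$ be the Huber function.

\begin{lemma}\label{LemMod}
There is a convex function $\Psi$, equal to $\psi$ for $\|x\|_q\ge R/8$, with the
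following properties.
\begin{enumerate}
\item[(a)] For every $\tau>0$, the function
$\Psi(x)-\bar\sigma(R/8)^{p-q}\tau^{q-2}\sum_i\chi_\tau(x^{(i)})$ is convex.
\item[(b)] If $f\in\cF$ and $x^*$ minimizes $F$ with $\|x^*\|_q\ge R/2$, then
$x^*$ minimizes $G=f+\Psi$, and $F(x)-F^*\le2(G(x)-G^*)$ for all $x$.
\end{enumerate}
\end{lemma}

Most of our hard instances are centered at a \emph{flat point}. For $N\le n$, let
\begin{equation}\label{Flat}
\tau=RN^{-1/q},\qquad a=\tau\sum_{i=1}^Ne_i,\qquad
g_a=\sigma R^{p-q}\tau^{q-2}a\in\partial\psi(a).
\end{equation}
Near this point, $\psi$ behaves like a multiple of the squared Euclidean norm.

\begin{lemma}\label{LemFlat}
Let $D(h)=\psi(a+h)-\psi(a)-\la g_a,h\ra$ and $\lambda=\mu N^{2/q-1}$. Let
$w\in\mathrm{span}\{e_1,\dots,e_N\}$ satisfy $\la w,a\ra=0$ and
$\|w\|_\infty\le\delta\tau$, where $0<\delta\le\frac14$. Then, for some
$C_1=C_1(p)$ and all $h\in\R^n$,
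\begin{align}
D(w)&\le(1+C_1\delta)\tfrac\lambda2\|w\|^2,\label{FlatUp}\\
D(h)&\ge\lambda\la w,h\ra-(1+C_1\delta)\tfrac\lambda2\|w\|^2.\label{FlatLow}
\end{align}
Moreover, there is $c_1=c_1(p)>0$ such that $D(h)\le c_1\sigma R^p$ implies
$R/2\le\|a+h\|_q\le2R$.
\end{lemma}

\section{Lower Complexity Bounds}\label{SecLow}

For $\gamma>0$, we use the classical chain function \citep{Nes18},
$$
\varphi(z)=\frac H8\sum_{k=1}^T\bigl(z^{(k)}-z^{(k-1)}\bigr)^2,\qquad
z\in\R^T,\quad z^{(0)}:=\gamma .
$$
Its Hessian is at most $HI$. Given $a,g\in\R^n$ and a matrix $U=[u_1,\dots,u_T]$
of norm at most one, put
\begin{equation}\label{Hard}
\boxed{\ f(x)=\varphi\bigl(U^\top(x-a)\bigr)-\la g,x\ra\ }
\end{equation}
so that $f\in\cQ$. The resisting oracle chooses $u_k$ after seeing $x_k$, subject
to
\begin{equation}\label{Resist}
u_k\perp x_1-a,\ \dots,\ x_k-a .
\end{equation}
Then the coordinates $k,\dots,T$ of $U^\top(x_k-a)$ vanish. Hence $f(x_k)$ and
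$\nabla f(x_k)$ depend only on $u_1,\dots,u_k$, and the strategy is consistent.
In particular, the last coordinate of $U^\top(x_T-a)$ is zero.

The regularizer is not invariant under rotations, so we also have to control the
coordinates of the solution. We do it by freezing the large ones, as in partial
colouring arguments of discrepancy theory \citep{LM15}.

\begin{lemma}\label{LemChain}
Let $\bar e_1,\dots,\bar e_{4T}$ be orthonormal, and let
$z_1,z_2\in[0,\gamma]^T$. The oracle can choose orthonormal $u_1,\dots,u_T$ in
the span of the $\bar e_i$, orthogonal to $a$ and satisfying \eqref{Resist}, so
that $|\la\bar e_i,Uz_l\ra|\le2\gamma$ for all $i$ and $l=1,2$.
\end{lemma}
\begin{proof}
Before step $k$, each of the two partial sums $\sum_{j<k}z_l^{(j)}u_j$ has
squared norm at most $(k-1)\gamma^2$. So at most $k-1$ of its coordinates in the
basis $(\bar e_i)$ exceed $\gamma$ in absolute value. We require $u_k$ to vanish
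on all these coordinates, to be orthogonal to $a,u_1,\dots,u_{k-1}$, and to
satisfy \eqref{Resist}. These are at most $4k-2<4T$ homogeneous linear equations,
so there is a unit solution. A coordinate of a partial sum can change only while
its absolute value is at most $\gamma$, and then it changes by at most $\gamma$.
\end{proof}

\begin{theorem}\label{ThLow}
Let $1\le q\le\min\{2,p\}$ and $n\ge4T$. Then, with $\theta$ from \eqref{Params},
$$
\Risk_T(\cQ_R)\ \ge\ c\,\frac{HR^2}{T^{1+2/q}}\,(1+\theta)^{-64T}.
$$
\end{theorem}
\begin{proof}
Take the flat point \eqref{Flat} with $N=4T$, and $\lambda$ as in
Lemma~\ref{LemFlat}. Then $\vartheta:=\sqrt{\lambda/H}\le2\theta$. Put
$\gamma=\delta\tau/2$, where $\delta\le\frac14$ will be chosen later.

Consider first the model $Q(z)=\varphi(z)+\frac\lambda2\|z\|^2$. Let $\hat z$ be
its minimizer, and let $\bar z$ be its minimizer subject to $z^{(T)}=0$. Both are
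unique. Both lie in $[0,\gamma]^T$, since clipping the coordinates to
$[0,\gamma]$ does not increase $Q$. Define $\omega\ge0$ by
$\sinh(\omega/2)=\vartheta$, so that $1+\vartheta\le e^{\omega/2}\le1+2\vartheta$.
The optimality conditions for $\hat z$ are
$z^{(k-1)}+z^{(k+1)}=2z^{(k)}\cosh\omega$, with $z^{(T+1)}:=z^{(T)}$. Thus
$$
\hat z^{(k)}=\gamma\,\frac{\cosh((T+\frac12-k)\omega)}{\cosh((T+\frac12)\omega)},
\qquad \hat z^{(T)}\ge\gamma e^{-\omega T}.
$$
The $T$ consecutive differences of $\hat z-\bar z$ sum up to $\hat z^{(T)}$.
Expanding $Q$ at $\hat z$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{Gap}
Q(\bar z)-Q(\hat z)\ \ge\ \frac{H}{8T}\bigl(\hat z^{(T)}\bigr)^2\ \ge\
\frac{H\gamma^2}{8T}e^{-2\omega T}.
\end{equation}

Now take $f$ from \eqref{Hard} with $g=g_a$, where $U$ is given by
Lemma~\ref{LemChain} for $\bar e_i=e_i$ and the vectors $\hat z,\bar z$. Up to an
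additive constant, which we drop, $F(a+h)=\varphi(U^\top h)+D(h)$. Both $U\hat z$
and $U\bar z$ can serve as $w$ in Lemma~\ref{LemFlat}. By \eqref{FlatUp},
\begin{equation}\label{FStar}
F^*\ \le\ F(a+U\hat z)\ \le\ Q(\hat z)+C_1\delta\tfrac\lambda2\|\hat z\|^2 .
\end{equation}
The point $\bar z$ also minimizes $\varphi(z)+\lambda\la\bar z,z\ra$ subject to
$z^{(T)}=0$, because the optimality condition is the same. The vector
$z=U^\top(x_T-a)$ is feasible for this problem. Hence \eqref{FlatLow} with
$w=U\bar z$ gives
$$
F(x_T)\ \ge\ \varphi(z)+\lambda\la\bar z,z\ra-(1+C_1\delta)\tfrac\lambda2\|\bar z\|^2
\ \ge\ Q(\bar z)-C_1\delta\tfrac\lambda2\|\bar z\|^2 .
$$
We have $\|\hat z\|^2,\|\bar z\|^2\le T\gamma^2$ and
$\lambda T^2/H=(\vartheta T)^2\le(1+\vartheta)^{2T}\le e^{\omega T}$. Together
with \eqref{Gap}, this yields
$$
F(x_T)-F^*\ \ge\ \frac{H\gamma^2}{T}
\Bigl(\frac18e^{-2\omega T}-C_1\delta e^{\omega T}\Bigr).
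$$
We choose
$$
\boxed{\ \delta=\delta_0e^{-3\omega T},\qquad
\delta_0=\min\bigl\{\tfrac14,\tfrac1{16C_1},\sqrt{c_1}\bigr\}\ }
$$
Then the residual is at least $\frac{\delta_0^2H\tau^2}{64T}e^{-8\omega T}$. This
is the claimed bound, since $e^\omega\le(1+4\theta)^2\le(1+\theta)^8$.

It remains to check the size of the solution. By \eqref{FStar} and
$\lambda N\tau^2=(q-1)\sigma R^p$,
$$
D(x^*-a)\le F^*\le2Q(\hat z)\le2Q(\gamma,\dots,\gamma)=\lambda T\gamma^2
\le\delta_0^2\sigma R^p .
$$
So $f\in\cQ_R$ by Lemma~\ref{LemFlat}.
\end{proof}

We now drop the assumption on the solution. For $p>2$ and $q>1$, put
$$
\bar H=Hn^{(1-2/q)_+},\qquad \alpha=\max\{2,1+2/q\},\qquad
\cE_T=\Bigl(\frac{\bar H}{\bar\sigma^{2/p}T^\alpha}\Bigr)^{\frac p{p-2}} .
$$

\begin{theorem}\label{ThFree}
Let $p>2$.
\begin{enumerate}
\item[(a)] If $q=1$ and $n\ge4T$, then $\Risk_T(\cQ)=+\infty$.
\item[(b)] If $1<q<p$ and $n\ge4T$, then $\Risk_T(\cQ)\ge c\,\cE_T$.
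\item[(c)] If $q\ge p$ and $n\ge T(T+1)$, then $\Risk_T(\cQ)=+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Here $\theta=0$. Let $R\to\infty$ in Theorem~\ref{ThLow}.

(b) For $q\le2$, apply Theorem~\ref{ThLow} with
$\bar\sigma R^{p-2}=H/T^{\alpha}$, so that $\theta=1/T$.

For $q>2$, let $\bar e_1,\dots,\bar e_{4T}$ be the normalized indicators of
disjoint blocks of $l=\lfloor n/(4T)\rfloor\ge n/(8T)$ coordinates. Use
\eqref{Hard} with $a=g=0$, and Lemma~\ref{LemChain} with
$z_1=z_2=(\gamma,\dots,\gamma)$. Then $f(Uz_1)=0$ and
$\|Uz_1\|_q\le r:=2\gamma n^{1/q}l^{-1/2}$, while
$F(x_T)\ge f(x_T)\ge H\gamma^2/(8T)$. Hence
$$
F(x_T)-F^*\ \ge\ \frac{\bar Hr^2}{256\,T^2}-\frac\sigma pr^p .
$$
It remains to choose $\gamma$ so that $\sigma r^{p-2}=\bar H/(256\,T^2)$.

(c) Fix $T$ disjoint blocks of $T+1$ coordinates, and let $a=g=0$. Choose $u_k$
supported on the $k$th block, satisfying \eqref{Resist}, and with
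$\|u_k\|_{q_*}=1$. Since $q_*\le2$, we have $\|u_k\|\le1$, so $f\in\cQ$. By the
duality of norms within each block,
$\min\{\|x\|_q:U^\top x=z\}=\|z\|_q$. Therefore,
$$
F(x_T)-F^*\ \ge\ \min_{z^{(T)}=0}G(z)-\min_zG(z),\qquad
G(z)=\varphi(z)+\tfrac\sigma p\|z\|_q^p .
$$
Let $\bar z$ attain the first minimum. Replace its last coordinate by $\pm1$,
with the sign of $\bar z^{(T-1)}$. The function $t\mapsto t^{p/q}$ is
subadditive, so the regularizer grows by at most $\sigma/p$. Thus
$$
F(x_T)-F^*\ \ge\ \tfrac H4|\bar z^{(T-1)}|-\tfrac H8-\tfrac\sigma p .
$$
Since $q\ge p$, the $k$th partial derivative of the regularizer is at most
$\sigma|\bar z^{(k)}|^{p-1}$ in absolute value. So the optimality conditions give
$$
|\bar z^{(k-1)}|\ \le\ 2|\bar z^{(k)}|+|\bar z^{(k+1)}|
+\tfrac{4\sigma}H|\bar z^{(k)}|^{p-1},\qquad 1\le k\le T-1 .
$$
Going down from $k=T-1$, any bound on $|\bar z^{(T-1)}|$ implies a bound on
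$\bar z^{(0)}=\gamma$. Hence $|\bar z^{(T-1)}|\to\infty$ as $\gamma\to\infty$.
\end{proof}

\section{Matching Upper Bounds}\label{SecUp}

Our method is a fast gradient method that asks for the $i$th column of $A$ as
soon as the $i$th coordinate becomes large. The idea of combining a learned lower
model of the Hessian with a Huber function is due to \cite{Ouy26}, and
\cite{Log26} extended it to $\ell_q$-balls. The case $\lambda=0$ of the next
lemma is a composite version of their rate. The new part is the exponential
factor, which uses the curvature of the regularizer along the small coordinates
only. The shortened step is modelled on the momentum damping of \cite{CHJJS22}.

\begin{lemma}\label{LemMethod}
Let $f\in\cQ$, $1\le q\le2$, $\tau>0$, $\lambda\ge0$, and let $m\ge1$ be an
integer. Let $\Psi:\R^n\to\R$ be a known function of superlinear growth such that
$\Psi(x)-\lambda\sum_i\chi_\tau(x^{(i)})$ is convex. Suppose that $G=f+\Psi$ has
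a minimizer with $\|x^*\|_q\le\tau m^{1/q}$. Then $26m$ oracle calls suffice to
find a point $x$ with
$$
G(x)-G^*\ \le\ \frac{4H\tau^2}{m}\Bigl(1+\sqrt{\lambda/H}\Bigr)^{-m}.
$$
\end{lemma}
\begin{proof}
For $S\subseteq\{1,\dots,n\}$, let $P$ be the matrix with columns $e_i$,
$i\in S$, and put
$$
A_S=AP(P^\top AP)^\dagger P^\top A,\qquad
|h|_S^2=\sum_{i\notin S}(h^{(i)})^2,\qquad
r_S(u)=\tfrac12\sum_{i\notin S}(|u^{(i)}|-\tau)_+^2,
$$
with $A_\varnothing=0$. The matrix $A_S$ is determined by the columns $Ae_i$,
$i\in S$. It equals $A^{1/2}\Pi A^{1/2}$, where $\Pi$ is the orthogonal projector
onto the range of $A^{1/2}P$. Hence $0\preceq A_S\preceq A$ and $(A-A_S)P=0$,
which gives $\la(A-A_S)h,h\ra\le H|h|_S^2$.

The state $(B,x,v,S)$ of the method is initially $(0,0,0,\varnothing)$. We write
$\Gamma=1+\lambda B$. At the start of each iteration, the columns indexed by $S$
are known, and $|v^{(i)}|<\tau$ for $i\notin S$. An iteration has three steps.
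\begin{enumerate}
\item Find $\eta>0$ from $H\eta^2=\Gamma(B+\eta)$. Set $B_+=B+\eta$ and
$\Gamma_+=1+\lambda B_+$. Call the oracle at $y=(Bx+\eta v)/B_+$, and form
$$
M(u)=f(y)+\la\nabla f(y),u-y\ra+\tfrac12\la A_S(u-y),u-y\ra+\Psi(u).
$$
\item Find a minimizer $v_+$ of
$\eta M(u)+\eta\lambda r_S(u)+\frac\Gamma2|u-v|_S^2$. Set $x_+=(Bx+\eta v_+)/B_+$.
\item If $|v_+^{(i)}|<\tau$ for all $i\notin S$, pass to $(B_+,x_+,v_+)$. We call
this a \emph{full step}. Otherwise, move the triple $(B,Bx,\Gamma v)$ along the
segment towards $(B_+,B_+x_+,\Gamma_+v_+)$. Stop as soon as $|v^{(i)}|=\tau$ for
some $i\notin S$. Add all such $i$ to $S$, and compute their columns
$\nabla f(y+e_i)-\nabla f(y)$.
\end{enumerate}
The method returns $x$ after $2m$ full steps. We analyse it with the potential
$$
\boxed{\ V=B\bigl(G(x)-G^*\bigr)+\Gamma\Bigl(\tfrac12|x^*-v|_S^2-r_S(x^*)\Bigr)\ }
$$
The function $M$ is convex, and $M(u)\le G(u)\le M(u)+\frac H2|u-y|_S^2$. Since
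$x_+-y=\frac\eta{B_+}(v_+-v)$,
$$
B_+G(x_+)\ \le\ BG(x)+\eta M(v_+)+\tfrac\Gamma2|v_+-v|_S^2 .
$$
We have $r_S(u)=\frac12|u|_S^2-\sum_{i\notin S}\chi_\tau(u^{(i)})$. So the
objective of Step~2 remains convex after subtracting $\frac{\Gamma_+}2|u|_S^2$.
Comparing its values at $v_+$ and $x^*$, and using $r_S\ge0$, we obtain
$$
\eta M(v_+)+\tfrac\Gamma2|v_+-v|_S^2+\tfrac{\Gamma_+}2|x^*-v_+|_S^2
\ \le\ \eta G^*+(\Gamma_+-\Gamma)r_S(x^*)+\tfrac\Gamma2|x^*-v|_S^2 .
$$
By these two inequalities, $V$ does not increase when we pass to $(B_+,x_+,v_+)$
with $S$ fixed. By Jensen's inequality, applied to $G$ and to $|x^*-\cdot|_S^2$,
the same holds for every point of the segment in Step~3.

Let us count the columns. An index $i\notin S$ contributes
$\frac\Gamma2\bigl[(x^{*(i)}-v^{(i)})^2-(|x^{*(i)}|-\tau)_+^2\bigr]$ to $V$. This
term is nonnegative, because $|v^{(i)}|\le\tau$. Thus $V\ge B(G(x)-G^*)\ge0$, and
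adding $i$ to $S$ does not increase $V$. If $|x^{*(i)}|\le\tau/2$, it decreases
$V$ by at least $\tau^2/8$. Initially,
$$
V=\sum_i\chi_\tau(x^{*(i)})\le\tau^{2-q}\|x^*\|_q^q\le m\tau^2 .
$$
So at most $8m$ indices with $|x^{*(i)}|\le\tau/2$ enter $S$. There are at most
$2^qm\le4m$ other indices. Hence $|S|\le12m$, there are at most $12m$ shortened
steps, and the number of calls is at most $2m+12m+12m$.

Finally, $B$ never decreases. At a full step, $\eta\ge\sqrt{B_+/H}$ and
$\eta\ge B\sqrt{\lambda/H}$. So $\sqrt B$ grows by at least $1/(2\sqrt H)$, and
$B$ is multiplied by at least $1+\sqrt{\lambda/H}$. Using each estimate $m$
times, we get $B\ge\frac{m^2}{4H}(1+\sqrt{\lambda/H})^m$. It remains to use
$G(x)-G^*\le m\tau^2/B$.
\end{proof}

\begin{theorem}\label{ThUp}
Let $1\le q\le\min\{2,p\}$ and $T\ge27$. In every dimension,
$$
\Risk_T(\cQ_R)\ \le\ C\,\frac{HR^2}{T^{1+2/q}}\,(1+\theta)^{-cT}.
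$$
\end{theorem}
\begin{proof}
Let $m=\lfloor(T-1)/26\rfloor\ge T/52$ and $\tau=2Rm^{-1/q}$. Apply
Lemma~\ref{LemMethod} to the function $\Psi$ from Lemma~\ref{LemMod}, with
$\lambda=\bar\sigma(R/8)^{p-q}\tau^{q-2}$. Then $\sqrt{\lambda/H}\ge c\theta$ for
some $c\le1$, and $1+c\theta\ge(1+\theta)^c$. Part~(b) of Lemma~\ref{LemMod}
transfers the bound from $G$ to $F$.
\end{proof}

This proves \eqref{Law}. For $q>1$ and bounded $\theta$, it reads
$\Risk_T(\cQ_R)\asymp\mu R^2t^{-2}e^{-\Theta(t)}$ with
$t=T\theta=T^{(q+2)/(2q)}/\sqrt\kappa$. Solving $t\asymp L$ gives the first row of
the second table.

With no bound on the solution, we use the standard restarts \citep{NN85,RA17}.
They need an initial estimate of the distance to $x^*$. We show that for $1<q<p$
a fixed number of calls provides one, however large $x^*$ is.

\begin{theorem}\label{ThFreeUp}
Let $p>2$, $1<q<p$, $s=\max\{2,q\}$ and $T\ge C+2/(p-s)$. In every dimension,
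$\Risk_T(\cQ)\le C\,\cE_T$. If $q\ge2$, then also $\Risk_T(\cF)\le C\,\cE_T$.
\end{theorem}
\begin{proof}
Put $\rho_0=(\bar H/(c_0\bar\sigma))^{1/(p-2)}$. Starting from $y_0=0$, iterate
$$
y_{k+1}=\argmin_x\bigl\{\la\nabla f(y_k),x\ra+\psi(x)\bigr\},
$$
and let $d_k=\|y_k-x^*\|_q/\rho_0$. We have
$\nabla\psi(y_{k+1})-\nabla\psi(x^*)=\nabla f(x^*)-\nabla f(y_k)$, and $\nabla f$
is $\bar H$-Lipschitz from $\ell_q$ to $\ell_{q_*}$. So \eqref{UC1} with $x=x^*$
gives
$$
\max\{d_0,d_{k+1}\}^{p-s}\,d_{k+1}^{\,s-1}\ \le\ d_k .
$$
If $d_{k+1}>1$, it follows that $d_k>1$ and $d_{k+1}\le d_kd_0^{-(p-s)}$. Hence
$d_K>1$ implies $d_0>1$ and $d_K\le d_0^{1-K(p-s)}$. This is impossible for
$K=\lceil1/(p-s)\rceil$. Thus $\|y_K-x^*\|_q\le\rho_0$.

Given a point within $\ell_q$-distance $\rho$ of $x^*$, we can find in $26m$
calls a point $x$ with
\begin{equation}\label{Stage}
F(x)-F^*\ \le\ 4\bar H\rho^2/m^\alpha .
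\end{equation}
For $q<2$ and $f\in\cQ$, this is Lemma~\ref{LemMethod} after a shift of the
origin, with $\lambda=0$ and $\tau=\rho m^{-1/q}$. For $q\ge2$ and $f\in\cF$, it
follows from the bound $2H\|x_0-x^*\|^2/m^2$ for $m$ steps of the composite fast
gradient method started at $x_0$ \citep{BT09}.

For $j=0,1,\dots$, apply \eqref{Stage} with $\rho_j=2^{-j}\rho_0$ and
$m_j=\lceil(4p\,2^p2^{j(p-2)})^{1/\alpha}\rceil$. The residual becomes at most
$\frac{c_0\bar\sigma}p\rho_{j+1}^p$, so by \eqref{UC2} the new point is within
distance $\rho_{j+1}$ of $x^*$. Since $2\le\alpha\le3$, the first $J$ stages cost
at most $C2^{J(p-2)/\alpha}$ calls. For the largest $J$ for which this number is
at most $T/2$, the residual is at most
$C\bar\sigma\rho_0^pT^{-\alpha p/(p-2)}\le C\cE_T$.
\end{proof}

\begin{remark}\label{RemGeneral}
For $f\in\cF$ and $1\le q<2$, known tools give \eqref{Stage} up to a factor that
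depends on $q$ and is polylogarithmic in $n$ and $m$. \cite{MG26} (see also
\citealp[Sections~1.1 and~2]{MBGM26}) give a deterministic online rule for
selecting points $v_k\in K_k$ in nested convex subsets of an $\ell_q$-ball of
radius $\rho$, with
$\sum_{k<m}\|v_{k+1}-v_k\|\le\Sigma=\widetilde O(\rho m^{1-1/q})$.

We use it in the level method of \cite{Log26}. Fix a level $l$, define $\eta$,
$y$, $x_+$ as above with $\Gamma=1$, and select $v_+$ after cutting the current
set by $f(y)+\la\nabla f(y),u-y\ra+\psi(u)\le l$. An empty set certifies
$l<F^*$. Otherwise, $B_+(F(x_+)-l)\le B(F(x)-l)+\frac12\|v_+-v\|^2$. Always update
$v$, and update $(B,x)$ only if $\|v_+-v\|\le2\Sigma/m$. This happens at least
$m/2$ times, so in the end $F(x)\le l+16H\Sigma^2/m^3$. The linearization of $f$
at the center of the ball locates $F^*$ within $H\rho^2/2$, and $O(\ln m)$
bisections in $l$ finish the stage.

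Hence, up to such factors, Theorem~\ref{ThFreeUp} holds for $\cF$ when $1<q<2$,
and $\Risk_T(\cF_R)$ is at most $HR^2/T^3$ when $q=1$.
\end{remark}

\section{Exact Rate at High Accuracy}\label{SecExact}

Theorems~\ref{ThLow} and~\ref{ThUp} leave a constant factor in the exponent. We
now determine it as $T\to\infty$, with a different method and a different oracle.
In this section, $c$ and $C$ may depend on $p,q,H,\sigma,R$, but not on $n$, $T$
or $f$.

The method is the proximal symmetric rank-one (SR1) scheme, started from the zero
matrix. It first finds $b=-\nabla f(0)$ and sets $A_0=0$. For $k\ge1$, it
iterates
\begin{equation}\label{SR1}
\boxed{\ \begin{aligned}
y_k&=\argmin_x\Bigl\{F_{k-1}(x):=f(0)+\tfrac12\la A_{k-1}x,x\ra-\la b,x\ra+\psi(x)\Bigr\},\\
\epsilon_k&=\la(A-A_{k-1})y_k,y_k\ra,\qquad
w_k=\epsilon_k^{-1/2}(A-A_{k-1})y_k,\\
A_k&=A_{k-1}+w_kw_k^\top,
\end{aligned}\ }
\end{equation}
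and it stops if $\epsilon_k=0$. Each iteration needs one oracle call, and neither
$H$ nor $R$ is used.

The mechanism resembles the superlinear convergence of conjugate gradients for
compact perturbations of the identity \citep{Win80}. Trace estimates are a
standard tool for explicit quasi-Newton rates \citep{RN22,YLZC21,WFO24}, where
the worst-case bounds depend on the dimension. Here, the trace is taken in a
metric that is built in hindsight from the whole trajectory.

\begin{theorem}\label{ThExact}
Let $1<q<2$, $p\ge q$, $T\ge3$ and $n\ge4T$. Then
$$
c^T\,T^{-(4/q-2)T}\ \le\ \Risk_T(\cQ_R)\ \le\ C^T\,T^{-(4/q-2)T}.
$$
Method~\eqref{SR1} attains the upper bound in every dimension.
\end{theorem}
\begin{proof}
\emph{Upper bound.} We may assume that $f(0)=0$. By induction and the
Cauchy--Schwarz inequality, $0\preceq A_{k-1}\preceq A_k\preceq A$ and
$(A-A_k)y_k=0$. Hence
\begin{equation}\label{Sandwich}
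F_{k-1}(y_k)\ \le\ F^*\ \le\ F(y_k)\ =\ F_{k-1}(y_k)+\tfrac12\epsilon_k .
\end{equation}
In particular, the method stops only at a solution.

From $b=Ax^*+\nabla\psi(x^*)$ we get $\|b\|_{q_*}\le C$ and
$F^*\le-(1-\frac1p)\sigma(R/2)^p$. Also,
$\frac\sigma p\|y_k\|_q^p-\|b\|_{q_*}\|y_k\|_q\le F_{k-1}(y_k)\le F^*$. Therefore
$c\le\|y_k\|_q\le C$ for all $k$, and $\epsilon_1\le C$. Let $h_k=y_{k+1}-y_k$.
By the optimality of $y_k$ and Lemma~\ref{LemWeight},
$$
F_k(y_{k+1})-F_{k-1}(y_k)\ \ge\ F_{k-1}(y_{k+1})-F_{k-1}(y_k)\ \ge\
D_\psi(y_{k+1},y_k)\ \ge\ c\|h_k\|_q^2 .
$$
Together with \eqref{Sandwich}, this gives
\begin{equation}\label{Steps}
\sum_k\|h_k\|_q^2\le C,\qquad \|h_k\|_q^2\le C\epsilon_k .
\end{equation}

Fix $K\ge2$ with $\epsilon_1,\dots,\epsilon_K>0$, and put
$\Lambda_K=1+\|y_1\|_q+\sum_{k<K}\|h_k\|_q$. There is a positive vector $\zeta$
with $\zeta^{(i)}\ge\max_{k\le K}|y_k^{(i)}|$ and $\|\zeta\|_q\le\Lambda_K$. By
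Lemma~\ref{LemWeight}, the matrix $W=c\,\mathrm{diag}\bigl((\zeta^{(i)})^{q-2}\bigr)$
satisfies
$\la\nabla\psi(y_{k+1})-\nabla\psi(y_k),h_k\ra\ge\la Wh_k,h_k\ra$ for all $k<K$.
Let $t_k=\la W^{-1}w_k,w_k\ra$. Subtracting the optimality conditions for $y_k$
and $y_{k+1}$, we obtain
$$
A_kh_k+\nabla\psi(y_{k+1})-\nabla\psi(y_k)=-\sqrt{\epsilon_k}\,w_k .
$$
Multiplying by $h_k$ gives $\la Wh_k,h_k\ra\le t_k\epsilon_k$. Since
$(A-A_k)y_k=0$, we have $\la w_{k+1},y_k\ra=0$. Therefore,
\begin{equation}\label{Rec}
\epsilon_{k+1}=\la w_{k+1},h_k\ra^2\ \le\ t_{k+1}t_k\,\epsilon_k .
\end{equation}
The diagonal entries of $A_K$ lie in $[0,H]$. Their sum is at most $HK$, because
the rank is at most $K$. H\"older's inequality with exponents $\frac q{2-q}$ and
$\frac q{2q-2}$ gives
$$
\sum_{k=1}^Kt_k=\mathrm{tr}(W^{-1}A_K)\ \le\ C\Lambda_K^{2-q}K^{2-2/q}.
$$
By \eqref{Rec} and the inequality of arithmetic and geometric means,
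\begin{equation}\label{Boot}
\epsilon_K\ \le\ \epsilon_1\bigl(C\Lambda_K^{2-q}K^{1-2/q}\bigr)^{2(K-1)}.
\end{equation}

We use \eqref{Boot} twice. The first bound in \eqref{Steps} gives
$\Lambda_K\le C\sqrt K$. So the base in \eqref{Boot} is at most
$CK^{-(2-q)^2/(2q)}$, which tends to zero. Hence $\epsilon_K\le C4^{-K}$ for all
$K$. Now the second bound in \eqref{Steps} gives $\Lambda_K\le C$. Substituting
this into \eqref{Boot} with $K=T-1$, we get the upper bound for $x_T=y_{T-1}$.

\emph{Lower bound.} Take the flat point \eqref{Flat} with $N=4T$. Let $E$ be the
span of $e_1,\dots,e_N$, and let $P$ be the orthogonal projector onto $E$. Put
$o=a-\frac\tau2e_1$ and $g=\frac H2(a-o)+g_a$. The oracle builds functions
$$
f_k(x)=\tfrac12\la M_k(x-o),x-o\ra-\la g,x\ra,\qquad M_0=\tfrac H2I,
$$
and subspaces $\{0\}=V_0\subset V_1\subset\dots\subset E$. Let $z_k$ be the
minimizer of $f_k+\psi$, and let $d_k=\mathrm{dist}(z_k-o,V_k)$. Thus $z_0=a$ and
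$d_0=\tau/2$. We will see that $z_k\in E$ and $d_k>0$. Let $v_k$ be the unit
vector along the component of $z_k-o$ orthogonal to $V_k$.

Given $x_{k+1}$, the oracle sets
$V_{k+1}=V_k+\mathrm{span}\{v_k,P(x_{k+1}-o)\}$. It picks a unit vector
$u_k\in E$ orthogonal to $V_{k+1}$ and to $u_0,\dots,u_{k-1}$. This is possible,
since $3k+2<N$ for $k<T$. It then answers according to $f_{k+1}$, where
$$
\boxed{\ M_{k+1}=M_k+\tfrac H8\bigl(u_kv_k^\top+v_ku_k^\top\bigr)\ }
$$
The update vanishes on $V_k+E^\perp$, so the answers at $x_1,\dots,x_k$ do not
change. Each of the systems $(u_k)$ and $(v_k)$ is orthonormal, so
$\frac H4I\preceq M_k\preceq\frac{3H}4I$. The subspace $E$ is invariant for $M_k$
and contains $o$ and $g$. Hence applying $P$ does not increase $f_k+\psi$, and
$z_k\in E$.

Since $z_k-o\in V_{k+1}$, the gradient of $f_{k+1}+\psi$ at $z_k$ equals
$\frac H8d_ku_k$. By strong convexity, $d_{k+1}\le\|z_{k+1}-z_k\|\le d_k/2$. So
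all $z_k$ lie in the ball $\{x\in E:\|x-a\|\le\tau/2\}$. In particular,
$f_T\in\cQ_R$. On this ball, the Hessian of $\psi|_E$ is
$$
\sigma(q-1)\|x\|_q^{p-q}\,\mathrm{diag}(x^{q-2})
+\sigma(p-q)\|x\|_q^{p-2q}\,x^{q-1}(x^{q-1})^\top,
$$
where the powers are coordinatewise. Its norm is at most $CT^{2/q-1}$. Let $Z$ be
the average Hessian of $(f_{k+1}+\psi)|_E$ on the segment $[z_k,z_{k+1}]$. Then
$0\prec Z\preceq CT^{2/q-1}I$ and $Z(z_k-z_{k+1})=\frac H8d_ku_k$. As
$u_k\perp V_{k+1}$, we conclude that
$$
d_{k+1}\ \ge\ |\la u_k,z_{k+1}-z_k\ra|\ =\ \tfrac H8d_k\la Z^{-1}u_k,u_k\ra
\ \ge\ cT^{1-2/q}d_k .
$$
Finally, $P(x_T-o)\in V_T$, so $\|x_T-z_T\|\ge d_T$. For $f=f_T$, the residual is
at least $\frac H8d_T^2\ge\frac{H\tau^2}{32}(cT^{1-2/q})^{2T}$.
\end{proof}

\section{Non-Quadratic Smooth Part}\label{SecGeneral}

The superlinear rate does not extend to $\cF_R$. We derive this from a lower
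bound for strongly convex functions in a fixed dimension. Bounds of this type go
back to \cite{NY83}, and \cite{Log26} prove one, up to logarithms, for functions
that are strongly convex in $\ell_1$. We need a version that confines the
minimizer to a cube, and prove it in Appendix~\ref{AppCube}.

\begin{lemma}\label{LemCube}
Let $a\in\R^m$ and $\rho>0$. For every $T$-step method on $\R^m$, there is a
function $\phi$ with $H$-Lipschitz gradient, strongly convex with constant
$2^{-12}H/m^2$, whose minimizer $y^*$ satisfies $\|y^*-a\|_\infty\le2\rho$, and
for which the last point $y_T$ of the method has
$$
\phi(y_T)-\phi(y^*)\ \ge\ 2^{-9-10T/m}\,H\rho^2/m .
$$
\end{lemma}

\begin{theorem}\label{ThGeneral}
Let $1<q\le\min\{2,p\}$. There are $c,C>0$, depending only on $p$ and $q$, such
that for $\kappa\ge C$, $n\ge\kappa^{q/(q+2)}$ and all $T\ge1$,
$$
\Risk_T(\cF_R)\ \ge\ c\,\mu R^2\exp\bigl(-CT/\kappa^{q/(q+2)}\bigr).
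$$
\end{theorem}
\begin{proof}
Take the flat point \eqref{Flat} with $N=m$, and let $P:\R^n\to\R^m$ keep the
first $m$ coordinates. Let $\hat s(t)=t^q$ on $[\tau/2,3\tau/2]$, and let
$\hat\Phi(t)=\frac\sigma pt^{p/q}$ on $[(R/2)^q,(3R/2)^q]$. Extend both functions
to $\R$ by their tangents at the endpoints, and put
$$
\hat\psi(y)=\hat\Phi\Bigl(\sum_{i=1}^m\hat s(y^{(i)})\Bigr).
$$
This function is convex. We have $\hat\psi(Px)\le\psi(x)$, with equality if $x$
is supported on the first $m$ coordinates and $\|x-a\|_\infty\le\tau/2$. The
gradient of $\hat\psi$ is Lipschitz continuous with constant at most
$$
C\sigma\bigl(R^{p-q}\tau^{q-2}+R^{p-2q}m\tau^{2q-2}\bigr)\ \le\ C\mu m^{2/q-1}.
$$
Choose $m=\lfloor c\kappa^{q/(q+2)}\rfloor\ge1$, with $c\le1$ so small that this
constant is at most $2^{-12}H/m^2$.

A method for $f(x)=\phi(Px)-\hat\psi(Px)$ induces a method for $\phi$, with
points $Px_k$. Take $\phi$ from Lemma~\ref{LemCube} with $\rho=\tau/4$. By the
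choice of $m$, we have $f\in\cF$. Moreover, $F(x)\ge\phi(Px)$, with equality at
$(y^*,0)$. So this point minimizes $F$, and $f\in\cF_R$. The residual is at least
$2^{-13-10T/m}HR^2/m^{1+2/q}$, and $H/m^{1+2/q}\ge\mu$.
\end{proof}

\section{Discussion}\label{SecDisc}

For $p>2$ and large dimension, the bound \eqref{Old} has the right order in $n$
and $T$ exactly when $1<q\le2$ (up to logarithms, if $f$ is not quadratic). Its
constant must then be multiplied by $(q-1)^{-2/(p-2)}$. At $q=1$, a power of the
norm gives no better rate than a constraint.

For solutions of a given size and $1<q<2$, quadratics admit a dimension-free
superlinear rate, while general smooth functions with a large condition number do
not. Thus the positive answer of \cite{BD24} to the question about quadratic hard
instances extends to $1<q\le2$ for the bound \eqref{Old}, but fails at a fixed
scale when $q<2$.

Our results concern deterministic methods and Lipschitz continuous gradients. We
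do not treat randomized methods or H\"older continuous gradients. We also ignore
the arithmetic cost of the auxiliary convex problems. Finally, we do not know
whether a method that does not use $R$, such as \eqref{SR1}, can attain
\eqref{Law} for all $T$.

\appendix

\section{Properties of the Regularizer}\label{AppReg}

In the proofs of Lemmas~\ref{LemWeight}--\ref{LemFlat}, we write
$\psi(x)=\Phi(\|x\|_q^q)$. Here $\Phi(t)=\frac\sigma pt^{p/q}$ is convex, and
$\Phi'(r^q)=\frac\sigma qr^{p-q}$.

\subsection{Proof of Lemma~\ref{LemUC}}

The function $u(x)=\frac1s\|x\|_q^s$ satisfies
$$
D_u(y,x)\ \ge\ \min\{q-1,1\}\,\tfrac{2^{2-s}}{s}\,\|h\|_q^s .
$$
For $q\le2$, this is the $(q-1)$-strong convexity of $\frac12\|\cdot\|_q^2$
\citep{BCL94}. For $q\ge2$, it is the one-dimensional case of Lemma~2.5 of
\cite{DN21}, summed over the coordinates. Since $\psi$ is a convex increasing
function of $u$, we have $D_\psi(y,x)\ge\sigma\|x\|_q^{p-s}D_u(y,x)$. Add the
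same inequality with $x$ and $y$ exchanged, and use
$2\max\{\|x\|_q,\|y\|_q\}\ge\max\{\|x\|_q,\|h\|_q\}$. This gives \eqref{UC1}.
Integration along $[x,y]$ gives \eqref{UC2}. \qed

\subsection{Proof of Lemma~\ref{LemWeight}}

By the convexity of $\Phi$, we have $D_\psi(y,x)\ge\sigma\|x\|_q^{p-q}D_u(y,x)$
for $u=\frac1q\|\cdot\|_q^q$. The second derivative of $\frac1q|t|^q$ is at least
$(q-1)(\zeta^{(i)})^{q-2}$ for $0<|t|\le\zeta^{(i)}$. This proves the first
inequality. The second one is H\"older's inequality,
$$
\sum_i|h^{(i)}|^q\ \le\ \Bigl(\sum_i(\zeta^{(i)})^{q-2}(h^{(i)})^2\Bigr)^{q/2}
\Bigl(\sum_i(\zeta^{(i)})^q\Bigr)^{1-q/2}. \eqno\square
$$

\subsection{Proof of Lemma~\ref{LemMod}}

Let $t_0=(R/8)^q$. Replace $\Phi$ on $[0,t_0]$ by its tangent at $t_0$, call the
result $\widetilde\Phi$, and put $\Psi(x)=\widetilde\Phi(\|x\|_q^q)$. Then
$\Psi(x)-\Phi'(t_0)\|x\|_q^q$ is convex, being a convex nondecreasing function of
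$\|x\|_q^q$. The function $\frac1q|t|^q-(q-1)\tau^{q-2}\chi_\tau(t)$ is convex as
well, because its derivative is nondecreasing. This proves~(a).

Since $G=F$ near $x^*$, this point minimizes $G$, and $G^*=F^*$. It remains to
consider $x$ with $t=\|x\|_q^q<t_0$. The function $r\Phi''(r)$ is nondecreasing,
so
$$
F(x)-G(x)=\int_t^{t_0}(r-t)\Phi''(r)\,dr\ \le\ t_0^2\Phi''(t_0).
$$
Let $t^*=\|x^*\|_q^q\ge4t_0$. The convex function $f+\Phi'(t^*)\|\cdot\|_q^q$ has
the same directional derivatives at $x^*$ as $F$, so $x^*$ minimizes it. Hence
$$
G(x)-G^*\ \ge\ \widetilde\Phi(t)-\Phi(t^*)-\Phi'(t^*)(t-t^*)
=\int_{t_0}^{t^*}(r-t)\Phi''(r)\,dr
\ \ge\ \int_{2t_0}^{4t_0}\frac r2\Phi''(r)\,dr .
$$
The last integral is at least $t_0^2\Phi''(t_0)$, which proves~(b). \qed

\subsection{Proof of Lemma~\ref{LemFlat}}

Let $d(t)=\Phi'(R^q)\bigl(|\tau+t|^q-\tau^q-q\tau^{q-1}t\bigr)$. This function is
convex, $d(0)=d'(0)=0$, and $d''(t)=\lambda(1+t/\tau)^{q-2}$ for $t>-\tau$.

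For $|t|\le\delta\tau$ we have $d''(t)\le(1+2\delta)\lambda$. Since $w\perp a$,
$$
0\ \le\ \Phi'(R^q)\bigl(\|a+w\|_q^q-R^q\bigr)=\sum_{i\le N}d(w^{(i)})
\ \le\ (1+2\delta)\tfrac\lambda2\|w\|^2 .
$$
Also, $\|a+w\|_q\le(1+\delta)R$ and $D(w)=\Phi(\|a+w\|_q^q)-\Phi(R^q)$. By the
mean value theorem, $D(w)\le(1+\delta)^{p-q}(1+2\delta)\frac\lambda2\|w\|^2$. This
is \eqref{FlatUp}.

By the convexity of $\Phi$, we have $D(h)\ge\sum_{i\le N}d(h^{(i)})$. For
$|t|\le2\delta\tau$ we have $d''(t)\ge\lambda/(1+2\delta)$, so
$|d'(\pm2\delta\tau)|\ge\lambda|w^{(i)}|$. Thus the convex function
$d(t)-\lambda w^{(i)}t$ attains its global minimum on this interval. There it is
at least
$$
\frac{\lambda t^2}{2(1+2\delta)}-\lambda w^{(i)}t\ \ge\
-(1+2\delta)\tfrac\lambda2(w^{(i)})^2 .
$$
Summation over $i$ gives \eqref{FlatLow}.

Finally, $\|g_a\|_{q_*}=\sigma R^{p-1}$ and $\la g_a,a\ra=\sigma R^p$. For
$t=\|a+h\|_q/R$, this gives $D(h)\ge\sigma R^p\bigl(\frac{t^p-1}p-t+1\bigr)$.
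Outside $[\frac12,2]$, the last factor is bounded below by a positive constant.
\qed

\section{Proof of Lemma~\ref{LemCube}}\label{AppCube}

We run the construction of \cite{GN15} on a sequence of shrinking cubes. For
$j\ge0$, let
$$
\rho_j=32^{-j}\rho,\qquad \beta_j=\frac{H\rho_j}{64m},\qquad
\delta_j=\frac{8\beta_j}{H},\qquad \Lambda=\frac{H}{2^{11}m^2}.
$$
Then $(m+1)\delta_j\le\rho_j/4$ and $\Lambda m\rho_j=\beta_j/32$. Split the points
of the method into stages $j=0,\dots,J$ of $m$ points each, where
$J=\lceil T/m\rceil-1$. The last stage is completed by repeating $y_T$.

Stage $j$ has a center $a_j$ and a level $l_j$, with $a_0=a$ and $l_0=0$. Put
$Q_j(y)=l_j+\frac\Lambda2\|y-a_j\|^2$. The stage opens with the piece
$Q_j(y)+\beta_j(\|y-a_j\|_\infty-2\rho_j)$. Its $k$th step selects a coordinate
$i_k$ not yet used in this stage and a sign $\xi_k$, and adds the piece
$$
\ell_k(y)=Q_j(y)+\beta_j\bigl(\xi_k(y-a_j)^{(i_k)}-k\delta_j\bigr).
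$$
At the end of the stage, we set $a_{j+1}=a_j-\rho_j\sum_k\xi_ke_{i_k}$ and
$l_{j+1}=l_j-\beta_j\rho_j/2$. Let $g$ be the maximum of all pieces, and let
$$
\phi(y)=\min_z\bigl\{g(z)+\tfrac H2\|z-y\|^2\bigr\}
$$
be its Moreau envelope. The function $g$ is $\Lambda$-strongly convex. So $\phi$
has an $H$-Lipschitz gradient, is strongly convex with constant
$\frac{\Lambda H}{\Lambda+H}\ge\frac\Lambda2$, and has the same minimizer and
minimum as $g$.

\emph{Later stages.} The pieces of stage $j$ are at most
$K_j(y)=Q_j(y)+\beta_jt$, where $t=\|y-a_j\|_\infty$. We have
\begin{equation}\label{Later}
\begin{aligned}
K_{j+1}(y)-Q_j(y)&\ \le\ -\tfrac12\beta_j\rho_j
+(\Lambda m\rho_j+\beta_{j+1})(t+\rho_j)\\
&\ =\ \tfrac{\beta_j}{16}(t-7\rho_j)\ \le\
\beta_j\max\bigl\{-\tfrac14\rho_j,\ t-2\rho_j\bigr\}.
\end{aligned}
\end{equation}
In particular, $K_{j+1}\le K_j$, so $K_{j+1}$ bounds the pieces of all later
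stages.

\emph{The oracle.} Let $y$ be the $k$th point of stage $j$, and let $g_0$ be the
maximum of the existing pieces. Put
$$
\bar\ell(z)=Q_j(z)+\beta_j\Bigl(\max_{i\notin\{i_1,\dots,i_{k-1}\}}
|(z-a_j)^{(i)}|-(k+1)\delta_j\Bigr)\ \ge\ Q_j(z)-\tfrac14\beta_j\rho_j .
$$
Let $\bar z$ minimize $\max\{g_0,\bar\ell\}+\frac H2\|\cdot-y\|^2$. Choose $i_k$
and $\xi_k$ to attain the inner maximum at $\bar z$. Then
$\ell_k\le\bar\ell+\beta_j\delta_j$, with equality at $\bar z$. By \eqref{Later},
whatever the later choices are,
\begin{equation}\label{Between}
\max\{g_0,\ell_k\}\ \le\ g\ \le\ \max\{g_0,\ell_k,\bar\ell\}.
\end{equation}
Let $z$ minimize $\max\{g_0,\ell_k,\bar\ell\}+\frac H2\|\cdot-y\|^2$. The
objectives defining $z$ and $\bar z$ are $H$-strongly convex, and their
difference lies in $[0,\beta_j\delta_j]$. Hence
$H\|z-\bar z\|^2\le\beta_j\delta_j$, which gives $\|z-\bar z\|<\delta_j/2$. Since
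$\ell_k-\bar\ell$ is $2\beta_j$-Lipschitz, we get $\ell_k(z)>\bar\ell(z)$. So the
three functions in \eqref{Between} coincide near $z$, and by convexity $z$ attains
the minimum defining $\phi(y)$. Thus $\phi(y)$ and $\nabla\phi(y)=H(y-z)$ do not
depend on the later choices, and the oracle is consistent. Moreover,
$\phi(y)\ge\bar\ell(z)\ge l_j-\beta_j\rho_j/4$.

\emph{The residual.} For $j\le J$, we have
$\|a_{J+1}-a_{j+1}\|_\infty\le\rho_j/31$ and $l_j-l_J\le0.51\,\beta_j\rho_j$. So
the value of each piece of stage $j$ at $a_{J+1}$ is at most
$$
l_j+\beta_j\rho_j\Bigl(\tfrac1{64}\bigl(\tfrac{32}{31}\bigr)^2-\tfrac{30}{31}\Bigr)
\ \le\ l_j-0.9\,\beta_j\rho_j\ \le\ l_J-\tfrac38\beta_J\rho_J .
$$
Therefore,
$\phi(y_T)-\phi(y^*)\ge\frac18\beta_J\rho_J=2^{-9-10J}H\rho^2/m$, and $J\le T/m$.
Finally, $\beta_0(\|y^*-a\|_\infty-2\rho)\le g(y^*)<0$, which locates the
minimizer. \qed

\end{document}
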